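# Convergence of Accelerated Mirror Prox for Multiple Kernel Learning by Joint Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the $O(1/T)$ convergence theorem of Yang, Mahdavi, Jin, Zhang and Zhou for multiple kernel learning from noisy labels. Their algorithm predicts the dual variable, updates the classifier, and then corrects the dual variable. Existing analyses derive a remainder that accounts for the error of the prediction, and then show that other terms absorb it. We give a proof in which no such remainder is formed. The prediction minimizes one convex function, the other two updates minimize a second one, and the two functions agree at the new iterate. The condition on the step size serves only to make the first function convex. The proof is self-contained and gives the theorem with its original constant.

## 1. Introduction

Yang et al. (2012) formulate Multiple Kernel Learning (MKL) from noisy labels as a convex-concave problem with a non-smooth regularizer, and solve it by an accelerated mirror prox (AMP) method. Their main result (Theorem 2 of that paper) bounds the duality gap after $T$ iterations by an explicit multiple of $1/T$.[1]

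The difficulty in analyzing AMP is that it keeps two dual sequences. The output is an average of the predictions $\alpha_t$, whereas the next iteration starts from the correction $\beta_t$. The usual treatment writes an inequality for each update, adds them, and estimates a remainder that comes from the mismatch between the two sequences.

In this work, we avoid the remainder by reading the prediction differently. Although it changes only the dual variable, it solves a minimization problem over *both* variables. The objective is a convex quadratic whose minimum value is a squared distance, so it is nonnegative at every feasible point. At the next iterate, its value is the optimal value of the two remaining updates, and the sign of this value is all that the convergence theorem needs.

[1] The other theorem of Yang et al. (2012) is a generalization bound. It plays no part in the convergence result, and the supplementary material shows that it cannot hold as printed.

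## 2. Related Work

Three analyses are closest to ours. Yang et al. (2012) defer their proof to a supplement that we have not seen, but the same iteration is analyzed in full by Yang et al. (2015), who reduce it to the mirror prox method of Nemirovski (2004). The two dual updates are also an instance of optimistic mirror descent, so the theorem can be assembled from Lemma 1 of Rakhlin & Sridharan (2013) and a proximal inequality for the primal update. Cohen et al. (2020) give a compact form of this kind of calculation for mirror prox. Finally, with the two variables exchanged, AMP is the primal-dual fixed point method of Chen et al. (2016) without its smooth term. Kudria et al. (2026, Lemma 3.1 and Corollary 3.4) bound the gap of that method directly, and theirs is the shortest written proof for this iteration that we know. Section 4 compares these arguments with ours.

Several of our ingredients are borrowed. Reducing convergence to the sign of the optimal value of the correction step is an idea of Nemirovski (2004), also used by Tseng (2008). Lemma 2 is the standard proximal inequality (Chen & Teboulle, 1993). The quadratic form in Lemma 1 is familiar as the metric in which the primal-dual hybrid gradient method is a proximal point method (He & Yuan, 2012; Chambolle & Pock, 2016). Lu & Yang (2023) obtain a four-line proof from that viewpoint, but it bounds the gap at the average of the state variables, which is not the output of AMP. Lemma 1 can also be viewed as the descent inequality for the smoothed maximum of Nesterov (2005), written before the maximum is taken. This agrees with the known interpretation of predictor-corrector methods as linearized augmented Lagrangian methods (Shefi & Teboulle, 2014; Ma, 2020). Our contribution is the proof by two matching minimization problems. It invokes none of these results.

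## 3. Convergence of the Accelerated Mirror Prox Method

We begin with the problem and the algorithm. Next we express one iteration as two minimization problems, and we obtain the convergence rate by comparing them.

### 3.1. The Problem and the Algorithm

Let $(\mathbf x_i,y_i)$, $i\in[n]$, be training examples with $y_i\in\{-1,1\}$, and let $\kappa_1,\dots,\kappa_m$ be kernels with reproducing kernel Hilbert spaces $\mathcal H_{\kappa_j}$. For $f=(f_1,\dots,f_m)$ in $\mathcal H=\mathcal H_{\kappa_1}\times\dots\times\mathcal H_{\kappa_m}$, write $\|f\|^2=\sum_j\|f_j\|^2$ and $f(\mathbf x)=\sum_jf_j(\mathbf x)$. Vectors carry the Euclidean norm. The problem is

$$\min_{f\in\mathcal H}\max_{\alpha\in\mathcal Q_\alpha}F(f,\alpha)=R(f)+L(f,\alpha),$$

where

$$R(f)=\frac\lambda2\Big(\sum_{j=1}^m\|f_j\|\Big)^2,\qquad L(f,\alpha)=\frac1n\sum_{i=1}^n\alpha_i\big(1-y_if(\mathbf x_i)\big),$$

and $\mathcal Q_\alpha=\{\alpha\in[0,1+\tau]^n:\|\alpha\|_1\le\rho\}$. Here $\lambda>0$, $\tau\ge0$, and $\rho=(1-q+\tau+\tau/\sqrt n)n$ for a noise level $q\in[0,1/2)$.

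**Assumption 1.** *The kernels are normalized: $\kappa_j(\mathbf x_i,\mathbf x_i)\le1$ for all $i$ and $j$.*

Yang et al. (2012) leave this normalization implicit. It holds for their Gaussian kernels, and their bound is false for arbitrarily scaled kernels (see the supplementary material). By the reproducing property, it gives

$$|f(\mathbf x_i)|\le\sum_j\|f_j\|\le\sqrt m\,\|f\|.\tag1$$

Algorithm 1 restates AMP, with $\Pi$ denoting the projection onto $\mathcal Q_\alpha$.

---

**Algorithm 1** AMP (Yang et al., 2012)

1: **Input**: step size $\gamma>0$, originally $\gamma=\sqrt{n/(2m)}$

2: **Initialization**: $f^0=0$, $\beta_0=0$

3: **for** $t=1,\dots,T$ **do**

4: $\quad\alpha_t=\Pi[\beta_{t-1}+\gamma\nabla_\alpha L(f^{t-1},\beta_{t-1})]$

5: $\quad f^t=\arg\min_{f\in\mathcal H}\frac12\|f-f^{t-1}+\gamma\nabla_fL(f^{t-1},\alpha_t)\|^2+\gamma R(f)$

6: $\quad\beta_t=\Pi[\beta_{t-1}+\gamma\nabla_\alpha L(f^t,\alpha_t)]$

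7: **end for**

8: **Output**: $\widehat f_T=\frac1T\sum_{t=1}^Tf^t$, $\widehat\alpha_T=\frac1T\sum_{t=1}^T\alpha_t$

---

Since $L$ is affine in each argument, expanding the squares and changing additive constants turns steps 4–6 into

$$\alpha_t=\arg\min_{\alpha\in\mathcal Q_\alpha}\ \|\alpha-\beta_{t-1}\|^2-2\gamma F(f^{t-1},\alpha),\tag2$$

$$f^t=\arg\min_{f\in\mathcal H}\ \|f-f^{t-1}\|^2+2\gamma F(f,\alpha_t),\tag3$$

$$\beta_t=\arg\min_{\alpha\in\mathcal Q_\alpha}\ \|\alpha-\beta_{t-1}\|^2-2\gamma F(f^t,\alpha).\tag4$$

### 3.2. One Iteration as Two Minimization Problems

Write $z=(f,\alpha)$ for a point of $\mathcal Z=\mathcal H\times\mathcal Q_\alpha$, with $\|z\|^2=\|f\|^2+\|\alpha\|^2$, and let $z_t=(f^t,\beta_t)$. We associate a function $P_t$ with the prediction (2), and a function $C_t$ with the updates (3) and (4):

$$\begin{aligned}P_t(z)&=\|z-z_{t-1}\|^2+2\gamma\big[F(f,\alpha_t)-F(f,\alpha)\big],\\ C_t(z)&=\|z-z_{t-1}\|^2+2\gamma\big[F(f,\alpha_t)-F(f^t,\alpha)\big].\end{aligned}$$

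They differ only in that $f^t$ replaces $f$ in the last term. In particular, $C_t(z_t)=P_t(z_t)$.

**Lemma 1.** *If Assumption 1 holds and $\gamma\le\sqrt{n/m}$, then $P_t\ge0$ on $\mathcal Z$.*

*Proof.* The regularizer cancels in $P_t$, which is therefore a quadratic function. It is convex, because by (1) and $\|\alpha\|_1\le\sqrt n\|\alpha\|$ its second-order part satisfies

$$\|f\|^2+\|\alpha\|^2+\frac{2\gamma}n\sum_i\alpha_iy_if(\mathbf x_i)\ \ge\ \|f\|^2+\|\alpha\|^2-2\|f\|\|\alpha\|\ \ge\ 0.$$

The point $w=(f^{t-1},\alpha_t)$ minimizes $P_t$ in each variable separately: in $\alpha$ by (2), and in $f$ because $P_t(f,\alpha_t)=\|f-f^{t-1}\|^2+\|\alpha_t-\beta_{t-1}\|^2$. So for $z\in\mathcal Z$, each variable contributes a nonnegative amount to $\langle\nabla P_t(w),z-w\rangle$. Convexity now gives $P_t(z)\ge P_t(w)=\|\alpha_t-\beta_{t-1}\|^2\ge0$. ∎

**Lemma 2.** *For every $z\in\mathcal Z$, we have $C_t(z)\ge C_t(z_t)+\|z-z_t\|^2$.*

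*Proof.* The function $C_t$ is the sum of the objectives in (3) and (4), so $z_t$ minimizes it on $\mathcal Z$. It is also a squared distance plus a convex function. Hence, for $0<s<1$,

$$C_t(z_t)\le C_t\big((1-s)z_t+sz\big)\le(1-s)C_t(z_t)+sC_t(z)-s(1-s)\|z-z_t\|^2.$$

Subtract $C_t(z_t)$, divide by $s$, and let $s\to0$. ∎

### 3.3. The Convergence Rate

The second bound below is Theorem 2 of Yang et al. (2012). The optimizers in it exist because $\mathcal Q_\alpha$ is compact and $F(\cdot,\alpha)$ is continuous, convex and coercive.

**Theorem 1.** *Let Assumption 1 hold and let $0<\gamma\le\sqrt{n/m}$. For every $T\ge1$ and every $(f,\alpha)\in\mathcal Z$, the output of Algorithm 1 satisfies*

$$F(\widehat f_T,\alpha)-F(f,\widehat\alpha_T)\le\frac{\|f\|^2+\|\alpha\|^2}{2\gamma T}.\tag5$$

*In particular, for $\gamma=\sqrt{n/(2m)}$,*

$$\max_{\alpha\in\mathcal Q_\alpha}F(\widehat f_T,\alpha)-\min_{f\in\mathcal H}F(f,\widehat\alpha_T)\le\frac{(\|f^*\|^2+\|\alpha^*\|^2)\sqrt m}{\sqrt{2n}\,T},$$

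*where $f^*$ is any minimizer of $F(\cdot,\widehat\alpha_T)$ and $\alpha^*$ is any maximizer of $F(\widehat f_T,\cdot)$ on $\mathcal Q_\alpha$.*

*Proof.* By Lemmas 2 and 1,

$$C_t(z)-\|z-z_t\|^2\ \ge\ C_t(z_t)\ =\ P_t(z_t)\ \ge\ 0.$$

By the definition of $C_t$, this says

$$2\gamma\big[F(f^t,\alpha)-F(f,\alpha_t)\big]\le\|z-z_{t-1}\|^2-\|z-z_t\|^2.$$

Sum over $t\in[T]$. The right side telescopes to at most $\|z\|^2$, since $z_0=0$. The left side is at least $2\gamma T[F(\widehat f_T,\alpha)-F(f,\widehat\alpha_T)]$, since $F$ is convex in $f$ and affine in $\alpha$. This proves (5), and $z=(f^*,\alpha^*)$ gives the second bound. ∎

**Remark:** The choice $\gamma=\sqrt{n/m}$ reduces the coefficient in the original bound by a factor of $\sqrt2$. We do not claim this as new, since it also follows by the optimistic mirror descent argument.

**Remark:** The form of the MKL problem enters only through (1). The proof applies unchanged to any continuous convex $R$, any closed convex dual domain, and any continuous $L$ that is affine in each argument and whose bilinear part has norm at most $1/\gamma$.

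## 4. Comparison with Existing Proofs

Table 1 summarizes how each argument reaches the one-step inequality. The final summation is the same in all of them.

Table 1. Proofs of the one-step inequality

| Argument | Treatment of the updates | Remainder to be estimated |
|---|---|---|
| Yang et al. (2015) | Rewritten with a subgradient of $R$ and a fourth sequence, then passed to a mirror prox lemma | A squared difference of dual gradients |
| Via Rakhlin & Sridharan (2013) | Three proximal inequalities, with the one for $\alpha_t$ tested at $\beta_t$ | A difference of dual gradients paired with $\beta_t-\alpha_t$ |
| Kudria et al. (2026) | Three subgradient inequalities, a regrouping of bilinear terms, and a distance identity | A cross term, bounded by completing a square and two norm estimates |
| Section 3 | Two convex functions with known minimizers | None, since $C_t(z_t)=P_t(z_t)$ by definition |

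All four arguments rest on the optimality of the three updates and on a bound for the bilinear coupling. The saving is in how these facts are combined. In Section 3, (i) neither $\beta_t-\alpha_t$ nor a difference of gradients appears; (ii) the proximal inequality is used once, and no negative terms have to be kept for later cancellation; and (iii) the step size is checked on a fixed quadratic form that does not involve the iterates. The explicit remainder does have uses beyond Theorem 1. Kudria et al. (2026) use it to choose over-relaxation parameters, which we do not address.

## 5. Conclusions

We have proved the $O(1/T)$ duality gap bound for AMP, with its original constant, by comparing two functions that differ in a single argument. The prediction step shows that the first is nonnegative, and the remaining steps minimize the second at a point where the two agree. The proof uses the bilinear structure of the loss to make the first function a convex quadratic. We leave open whether an equally direct argument exists for general smooth couplings.

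## Supplementary Material

The two examples below concern the statements in Yang et al. (2012). Neither is used in Section 3.

### A. Assumption 1 Cannot Be Dropped

Take $n=m=T=1$, $y_1=1$, $\lambda=2$, $q=0$, and the constant kernel $\kappa\equiv k^2$. The elements of $\mathcal H$ are the constants $f\equiv ku$, with $\|f\|=|u|$, and $F=u^2+\alpha(1-ku)$.

With $\gamma=1/\sqrt2$, the algorithm gives $\widehat\alpha_1=\gamma$. Thus $\|f^*\|^2=k^2/8$ and $\min_fF(f,\widehat\alpha_1)=\gamma-k^2/8$. Since $F(\widehat f_1,0)\ge0$, the duality gap is at least $k^2/8-\gamma$. The claimed bound is at most $(k^2/8+(1+\tau)^2)/\sqrt2$, which is smaller for large $k$.

### B. The Generalization Bound Must Depend on the Number of Kernels

For $q=0$, Theorem 1 of Yang et al. (2012) concerns a minimizer $f$ of $R(f)+(1+\tau)\widehat\ell(f)$, where $\widehat\ell$ is the average hinge loss on the sample. It asserts that, with probability at least $1-\delta$, the expected hinge loss is at most $\widehat\ell(f)+c/\sqrt n$, where $c$ depends only on $\lambda$, $\tau$ and $\delta$.

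Let $\lambda=1/2$, let $y\equiv1$, and let $\mathbf x$ be uniform on a set of $2n$ points. For each subset $S$ of $n$ points, take the kernel $\kappa_S(\mathbf x,\mathbf x')=\mathbf 1_S(\mathbf x)\mathbf 1_S(\mathbf x')$. These kernels satisfy Assumption 1. A classifier has the form $\sum_Sa_S\mathbf 1_S$, with $R=\frac14(\sum_S|a_S|)^2$.

The indicator of a set $S$ containing the sample has objective value $1/4$. Every minimizer therefore has $\sum_S|a_S|\le1$ and $\widehat\ell(f)\le1/4$. However, its expected hinge loss is at least

$$1-\mathrm E f(\mathbf x)=1-\tfrac12\sum_Sa_S\ge\tfrac12.$$

The printed bound thus fails for every sample once $n>16c^2$. The remark following that theorem suggests that a dependence on $\ln m$ was intended.
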